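\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\OP}{OP}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Hd}{\mathcal{H}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On the solution and stability of random unconstrained polynomial optimization problems conditioned on solvability}
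\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we describe a typical solvable polynomial optimization problem. The objective function is a Gaussian (Kostlan) polynomial of fixed even degree $d\geq4$ in $n$ variables, conditioned to attain its minimum on $\R^n$, and $n$ tends to infinity. We prove that the lowest local minimum values of its leading form on the unit sphere, after an explicit rescaling, converge to a Poisson process of rate one. From this, we derive explicit limit laws for the distance to the non-regular problems, the norm of the solution, the optimal value, and the Lipschitz modulus of the solution map. With polynomials measured in the Bombieri norm, their orders are $n^{-(d+1)/2}$, $n^{(d+1)/2}$, $-n^{(d^2-1)/2}$, and $n^{d+1}$, respectively. The laws of the norm of a solution and of the optimal value remain valid on closed constraint sets with covering radius $o(n^{d/4})$, such as $\mathbb Z^n$.
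\end{abstract}

\section{Introduction}

Given a nonempty closed set $K\subset\R^n$ and a polynomial $f$ of degree $d$, let $\OP(K,f)$ stand for the problem
\[
{\rm minimize}\ \ f(x)\ \ {\rm subject\ to}\ \ x\in K,
\]
and let $\Sol(K,f)$ be its solution set. Hieu \cite{Hieu} calls the problem \emph{regular} when $\Sol(K_\infty,f_d)$ is bounded, where $K_\infty$ is the asymptotic cone of $K$ and $f_d$ is the leading form of $f$. He showed that a regular problem with a finite infimum has a solution. For suitable convex sets $K$, he also showed that regularity is generic and that it makes the solution map upper semicontinuous and locally upper-H\"older stable.

Much is now known about these questions at the qualitative level. Pham \cite{Pham} characterized solvability through the tangency variety, and Ahmadi and Zhang \cite{AZ} proved that testing it is NP-hard. Lee and Pham \cite{LP} obtained generic uniqueness and analytic dependence of the solution. Huang, Nie and Yuan \cite{HNY} proved that generic problems have no minimizers at infinity. These results do not say how far a typical solvable problem is from losing regularity, where its solution lies, or how large its stability constant is. For linear equations, the corresponding question is answered by Edelman's limit law for the condition number of a Gaussian matrix \cite{Ed}; see \cite{BC} for the probabilistic analysis of other problems.

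The present paper gives such an answer for unconstrained problems of fixed even degree $d\geq 4$ as $n\to\infty$. We draw $f$ from the Kostlan distribution, measure polynomials in the Bombieri norm, and condition on $\Sol(\R^n,f)\neq\emptyset$. Everything is governed by the number
\begin{equation}\label{Lambda}
\Lambda=\frac{E_0}{(d-1)!!}\,n^{(d+1)/2},
\end{equation}
where $E_0=E_0(d)$ is the root of an explicit equation given in Section \ref{sec:pre}. Our main result, Theorem \ref{thm:poisson}, says that the lowest local minimum values of $f_d$ on the unit sphere, multiplied by $\Lambda$, converge to a Poisson process of rate one. Thus a typical solvable problem is regular, but it nearly fails to be so in many, almost orthogonal, directions. The term of degree $d-1$ selects one of them, and the solution lies far out along it. In particular, for $t>0$ and an explicit constant $\kappa_d$,
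\[
\Pb\big(\Lambda\dist(f,\U_d)>t\big)\to e^{-t},\qquad
\Pb\Big(\min_{\R^n}f\geq-t\Lambda^{d-1}\Big)\to\exp\big(-\kappa_d\,t^{-1/(d-1)}\big),
\]
where $\U_d$ is the set of non-regular objective functions. The norm of the solution divided by $\Lambda$ and the Lipschitz modulus of the solution map divided by $\Lambda^2$ also have explicit limit laws (Theorems \ref{thm:value} and \ref{thm:stab}).

Without conditioning, $f_d$ is the Hamiltonian of the spherical pure $d$-spin model. Auffinger, Ben Arous and \v{C}ern\'y \cite{ABC} found the constant $E_0$ by counting its critical points, and Subag \cite{Sub} computed the second moment of this count. The closest result to ours is due to Subag and Zeitouni \cite{SZ}. In our normalization, they proved that the lowest critical values, which are close to $-E_0\sqrt n$, form on the scale $n^{-1/2}$ a Poisson process with exponential intensity. This says nothing about our situation, because the event $f_d\geq0$ is superexponentially unlikely (see \cite{HS}, and \cite{Ble} for volume estimates of the cone of non-negative forms). Both the scale and the intensity change under the conditioning. An exponential law for the overshoot of the minimum is known in another regime, where a fixed Gaussian process stays above a level tending to infinity \cite{CS,HN}.

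The preparatory part of our proof shows that the conditioning lifts $f_d$ by a constant on the sphere, as in the entropic repulsion of the free field \cite{BDZ}. It adapts the second moment computation of \cite{Sub} and the idea of gaining concentration by averaging over many near-optimal points \cite{Sub2,HS}. An inequality of Harg\'e \cite{Ha} then carries strong convexity at low levels over to the conditioned law. The Poisson limit is obtained without moment calculations: one local minimum value can be raised or lowered, almost without changing the others or the law. Identifying a point process by an invariance is in the spirit of \cite{RA}.

The paper has four more sections. Section \ref{sec:pre} fixes the model and collects known tools. Section \ref{sec:lead} studies the shape of the leading form, and Section \ref{sec:poisson} proves the Poisson limit theorem. Section \ref{sec:sol} treats the solution and its stability.

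\section{Preliminaries}\label{sec:pre}

From now on, $d\geq4$ is a fixed even integer and $n\to\infty$. The letters $c,C$ denote positive constants independent of $n$, and ``whp'' means with probability tending to one. We write $x\cdot y$ and $|x|$ for the Euclidean product and norm. The unit sphere is $S$, its area is $|S|$, its uniform probability measure is $\sigma$, and $B(x,\rho)$ is a closed geodesic ball.

The space $\Hd_j$ of forms of degree $j$ carries the Bombieri product, for which the monomials are orthogonal and $\|x^\beta\|^2=\beta!/j!$. For a polynomial $g=g_d+\dots+g_0$ in the space $\R_d[x]$ of polynomials of degree at most $d$, we put $\|g\|^2=\sum_j\binom dj^{-1}\|g_j\|^2$. The form $e_x(y)=(x\cdot y)^d$ satisfies $\langle h,e_x\rangle=h(x)$ for $h\in\Hd_d$. Let $\|h\|_\infty=\max_S|h|$. By polarization, every form $h$ of degree at most $d$ satisfies
\begin{equation}\label{polar}
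|D^kh(x)[y_1,\dots,y_k]|\leq C\|h\|_\infty\leq C\|h\|\qquad(|x|,|y_1|,\dots,|y_k|\leq1).
\end{equation}
A product of $d$ unit linear forms has norm at most one, and its inner product with $h\in\Hd_d$ is at most $C\|h\|_\infty$ in absolute value.

For $h\in\Hd_d$, let $\grad h$ and $\Hess h$ be the gradient and the Hessian of $h$ on $S$. Thus $\Hess h(x)$ is the restriction of $\nabla^2h(x)-d\,h(x)I$ to $x^\perp$. We set
\[
\omega(x)=|x|^d,\qquad m(h)=\int h\,d\sigma,\qquad
v=\iint(x\cdot y)^d\,d\sigma\,d\sigma=\frac{(d-1)!!}{n(n+2)\cdots(n+d-2)}.
\]
Then $\int e_x\,d\sigma=v\omega$, $\langle h,\omega\rangle=m(h)/v$, $\|\omega\|^2=1/v$, and $v\Lambda=(1+o(1))E_0\sqrt n$.

The \emph{Kostlan polynomial} $f$ is the standard Gaussian vector of $\R_d[x]$; its covariance is $(1+x\cdot y)^d$. Its homogeneous components are independent, and
\[
H:=f_d,\qquad Y:=f_{d-1}/\sqrt d
\]
have covariances $(x\cdot y)^d$ and $(x\cdot y)^{d-1}$. Let $\gamma$ be the law of $H$, let $\Pc\subset\Hd_d$ be the convex cone of non-negative forms, and let $\mu=\gamma(\,\cdot\mid\Pc)$.

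\begin{remark}\label{rk:reg}
Suppose that $K_\infty=\R^n$. In the notation of \cite{Hieu}, a polynomial $g$ of degree $d$ belongs to $\Oo_d$, $\U_d$, or $\mathcal E_d$ according as $\min_Sg_d$ is positive, zero, or negative, and $\U_d$ is the non-regular class. Polynomials in $\Oo_d$ are coercive, those in $\mathcal E_d$ are unbounded from below on $K$, and $\U_d$ is a null set. Hence, conditioning $f$ on $\Sol(K,f)\neq\emptyset$ gives $H$ the law $\mu$ and leaves the other components unchanged and independent of $H$. Moreover,
\begin{equation}\label{dist}
\dist(g,\U_d)=\min_Sg_d\qquad(g\in\Oo_d,\ n\geq2).
\end{equation}
Indeed, ``$\geq$'' follows from $\|\cdot\|_\infty\leq\|\cdot\|$, and $g-g_d(x)e_x\in\U_d$ if $x$ minimizes $g_d$ on $S$.
\end{remark}

Put $\alpha=\sqrt{d/(d-1)}$ and, for $b\geq2$ and $E\geq2/\alpha$,
\[
L(b)=\frac1{2\pi}\int_{-2}^2\log(b+t)\sqrt{4-t^2}\,dt,\qquad
\Theta(E)=\frac{1+\log(d-1)-E^2}2+L(\alpha E).
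\]
The function $\Theta$ is strictly decreasing and has a unique zero $E_0>2/\alpha$ \cite{ABC,Sub}. This is the constant in \eqref{Lambda}. Since $L(b)\leq b^2/4-1/2$ \cite[(2.4)]{Sub}, one has
\begin{equation}\label{Estar}
E_0^2\leq E_*^2:=\frac{2(d-1)\log(d-1)}{d-2}.
\end{equation}

\begin{lemma}[\cite{ABC}]\label{lm:ABC}
Let $H$ have the law $\gamma$.
\begin{description}
\item[\rm(a)] For fixed $x\in S$, one has $\Hess H(x)=\sqrt{d(d-1)}\,W-d\,H(x)I$, where $W$ is a symmetric matrix of order $n-1$ with independent $N(0,1+\delta_{ij})$ entries for $i\le j$. The variables $H(x)\sim N(0,1)$, $\grad H(x)\sim N(0,dI)$, and $W$ are independent.
\item[\rm(b)] For every $\varepsilon>0$, whp $\|H\|_\infty\leq(E_0+\varepsilon)\sqrt n$.
\end{description}
\end{lemma}

We use the following standard facts \cite{BLM,DS}. The spectral distribution of $W/\sqrt n$ tends to the semicircle law on $[-2,2]$, and $\Pb(\|W\|_{\rm op}>(2+\eta)\sqrt n)\leq2e^{-\eta^2n/4}$. If $\Phi$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then each tail of $\Phi$ at distance $t$ from its mean or median is at most $e^{-t^2/(2\ell^2)}$. Also, the mean and the median differ by at most $\ell$, and $\E e^{\Phi-\E\Phi}\leq e^{\ell^2/2}$. Let $X$ be a Gaussian form with covariance $(x\cdot y)^j$, and let $\zeta$ be a standard Gaussian vector of $\R^n$. Since $\E(X(x)-X(y))^2\leq j|x-y|^2$ on $S$, the Sudakov--Fernique inequality gives
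\begin{equation}\label{SF}
\E\max_{x\in A}X(x)\leq\sqrt j\;\E\max_{x\in A}\zeta\cdot x
\end{equation}
for compact $A\subset S$. In particular, whp $\|f_j\|_\infty\leq C\sqrt n$ for all $j<d$.

Almost surely, all critical points of $H$ on $S$ are nondegenerate, by Sard's theorem. Almost surely, critical points $x\neq\pm y$ also have different values, since locally the difference of these values is a smooth function of $H$ with gradient $e_x-e_y\neq0$. For measurable $F\geq0$, the Kac--Rice formula \cite[Chapter 6]{AW} reads
\begin{equation}\label{KR}
\E_\gamma\sum_{\grad H(x)=0}F(H,x)=\frac{|S|}{(2\pi d)^{(n-1)/2}}\iint F(h,x)\,|\det\Hess h(x)|\,d\gamma_x(h)\,d\sigma(x).
\end{equation}
Here $\gamma_x$ is the standard Gaussian measure on the subspace $\{h\in\Hd_d:\grad h(x)=0\}$. We also use the version of \eqref{KR} for pairs of points. The Cameron--Martin formula is
\begin{equation}\label{CM}
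\int F(h)\,d\gamma(h)=\int F(h+u)\,e^{-\langle h,u\rangle-\|u\|^2/2}\,d\gamma(h),
\end{equation}
and it holds for $\gamma_x$ as well when $\grad u(x)=0$.

\begin{lemma}[\cite{Ha}]\label{lm:Harge}
Let $\mu$ be a standard Gaussian measure $\gamma$ conditioned on a convex set of positive measure, and let $\bar h$ be the mean of $\mu$. Then $\int\Phi(h-\bar h)\,d\mu\leq\int\Phi\,d\gamma$ for every convex Lipschitz function $\Phi$.
\end{lemma}

In our case $\bar h$ is invariant under rotations, so it is a multiple of $\omega$.

\begin{lemma}\label{lm:ball}
For all $c,C>0$, there are $\rho\in(0,\pi/4)$ and $c'>0$, independent of $n$, with the following property. Suppose that $h\in\Hd_d$, $\|h\|_\infty\leq C\sqrt n$, $\grad h(x)=0$, and $\Hess h(x)\succeq c\sqrt n\,I$. Then
\begin{equation}\label{growth}
\Hess h(y)\succeq\tfrac c2\sqrt n\,I,\qquad h(y)\geq h(x)+\tfrac c4\sqrt n\,\dist(x,y)^2\qquad(y\in B(x,2\rho)).
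\end{equation}
Moreover, $x$ is the only critical point in $B(x,2\rho)$, and the connected component of $x$ in $\{h\leq h(x)+c'\sqrt n\}\cap S$ lies in $B(x,\rho)$.
\end{lemma}

\begin{proof}
By \eqref{polar}, the least eigenvalue of $\Hess h$ is an $O(\sqrt n)$-Lipschitz function on $S$. This gives the first inequality for small $\rho$. The other assertions follow by integration along geodesics, with $c'=c\rho^2/8$.
\end{proof}

\section{Two properties of the leading form}\label{sec:lead}

This section prepares the main theorem. We locate the spherical mean of $H$ under $\mu$, and then show that $H$ is strongly convex on $S$ wherever it is small.

\subsection{The spherical mean}

The next lemma says that the nearly optimal points of an unconditioned form are evenly spread. Its proof follows the method of \cite{Sub}. Weighting each critical point by its inverse determinant removes the random matrices from the second moment.

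\begin{lemma}\label{lm:spread}
Let $2/\alpha<E<E_0$ and $\eta>0$. Under $\gamma$, whp there is a probability measure $\nu$ on $S$ such that
\[
\int H\,d\nu\geq E\sqrt n,\qquad\Big\|\int e_x\,d\nu(x)-v\omega\Big\|^2\leq\eta v.
\]
\end{lemma}

\begin{proof}
Fix $E'\in(E,E_0)$, and put $\mathcal I=[E\sqrt n,E'\sqrt n]$ and
\[
D=\big(d(d-1)n\big)^{(n-1)/2}\exp\big(nL(\alpha E)-n\Theta(E)/2\big).
\]
Call a critical point $x$ \emph{good} if $H(x)\in\mathcal I$ and
\begin{equation}\label{good}
\|H\|_\infty\leq C\sqrt n,\qquad\Hess H(x)\preceq-c\sqrt n\,I,\qquad|\det\Hess H(x)|\geq D.
\end{equation}
Choose $C$ large and $c$ small. Given $H(x)=u\in\mathcal I$ and $\grad H(x)=0$, the conditions \eqref{good} then hold whp, uniformly in $u$. For the last two, this follows from Lemma \ref{lm:ABC}(a) and the facts on $W$, because $\alpha E>2$ and $\Theta(E)>0$. For the first, note that the conditional law is that of the form
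\[
y\mapsto H(y)+(u-H(x))e_x(y)-(\grad H(x)\cdot y)(x\cdot y)^{d-1},
\]
and use Lemma \ref{lm:ABC}(b) and \eqref{polar}. Define
\[
Z=\sum_{x\ \rm good}\frac1{|\det\Hess H(x)|},\qquad
b=\sum_{x\ \rm good}\frac{e_x}{|\det\Hess H(x)|},\qquad
Z_0=\frac{|S|\,\Pb(N(0,1)\in\mathcal I)}{(2\pi d)^{(n-1)/2}}.
\]
Formula \eqref{KR} gives $\E Z=(1-o(1))Z_0$. Stirling's formula gives $Z_0D=e^{n\Theta(E)/2+o(n)}$. We claim that
\begin{equation}\label{second}
\E\|b\|^2\leq(1+o(1))\,vZ_0^2.
\end{equation}

Expand $\|b\|^2$ as a sum over pairs, using $\langle e_x,e_y\rangle=q^d$ with $q=x\cdot y$. The pairs $y=\pm x$ contribute at most $2\E Z/D=o(vZ_0^2)$. By Lemma \ref{lm:ball} applied to $-H$, all other good pairs satisfy $|q|\leq q_0$ for a constant $q_0<1$. In the Kac--Rice formula for these pairs, the determinants cancel. After dropping \eqref{good}, their contribution is at most
\begin{equation}\label{pairs}
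Z_0^2\iint_{|q|\leq q_0}q^dR(q)\,d\sigma\,d\sigma.
\end{equation}
Here $R(q)$ is the maximum, over $u_1,u_2\in\mathcal I$, of the density of $(H(x),\grad H(x),H(y),\grad H(y))$ at $(u_1,0,u_2,0)$, divided by the product of the two one-point densities.

The $n-2$ pairs of gradient coordinates orthogonal to $x$ and $y$ have correlation $q^{d-1}$, and each pair is independent of all other variables. At each of the two points there remain the value of $H$ and the derivative towards the other point, which we divide by $\sqrt d$. These two standard Gaussian vectors of $\R^2$ have the cross-covariance
\[
A=\begin{bmatrix}q^d&\sqrt d\,q^{d-1}\sqrt{1-q^2}\\[2pt]
\sqrt d\,q^{d-1}\sqrt{1-q^2}&\ (d-1)q^{d-2}(1-q^2)-q^d\end{bmatrix}.
\]
Put $N=d-1$, $\tau=q^{d-2}$, and $s=1+q^2+\dots+q^{2d-4}\in[1,N]$. The inequality of arithmetic and geometric means gives $N\tau<s$ for $|q|<1$. A direct computation yields
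\[
\det(I\pm A)=(1-q^2)(s\pm N\tau),\qquad
[(I+A)^{-1}]_{11}=1-\kappa,\qquad\kappa=\frac{\tau(s-1)}{(1+\tau)(s+N\tau)}.
\]
Also $[(I-A)^{-1}]_{11}\geq(1-q^d)^{-1}\geq1$. Passing to the sum and the difference of the two vectors, we obtain
\begin{equation}\label{R}
R(q)\leq\det(I-A^2)^{-1/2}(1-q^{2d-2})^{-(n-2)/2}\exp(nE'^2\kappa).
\end{equation}
Since $\kappa=O(q^d)$ and $d\geq4$, this is $1+o(1)$ uniformly for $|q|\leq n^{-1/3}$. This range contributes at most $(1+o(1))vZ_0^2$ to \eqref{pairs}.

For the other $q$ we need the inequality behind \cite[Lemma 7]{Sub}, of which we give a short proof. The function $\tau\mapsto s/\tau+N\tau$ decreases on $(0,s/N]$, so $\kappa\leq(s-1)/(2(N+s))$. The function $(N+s)\log s-E_*^2(s-1)$ is concave on $[1,N]$ and vanishes at both ends. Hence $E_*^2\kappa\leq\frac12\log s$. The density of $q$ is at most $\sqrt n\,(1-q^2)^{(n-3)/2}$, and $1-q^{2d-2}=(1-q^2)s$. By \eqref{R}, for $|q|\le q_0$ the product of this density with $R(q)$ is at most
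\[
C\sqrt n\,s^{-\beta n/2}\leq C\sqrt n\,(1+q^2)^{-\beta n/2},\qquad\beta=1-E'^2/E_*^2.
\]
As $\beta>0$ by \eqref{Estar}, the range $|q|>n^{-1/3}$ contributes $o(vZ_0^2)$. This proves \eqref{second}.

Finally, $\langle b,\omega\rangle=Z$, so $\|b-Zv\omega\|^2=\|b\|^2-vZ^2$. From \eqref{second} and $\E Z^2\geq(\E Z)^2$, we get
\[
\E Z^2=(1+o(1))Z_0^2,\qquad \E\|b-Zv\omega\|^2=o(vZ_0^2).
\]
Therefore $Z/Z_0\to1$ and $\|b/Z-v\omega\|^2/v\to0$ in probability. The normalized weights of the good points define the required measure $\nu$.
\end{proof}

\begin{proposition}\label{prop:mean}
Under $\mu$, one has $m(H)/\sqrt n\to E_0$ in probability.
\end{proposition}

\begin{proof}
Let $\varepsilon>0$ be small. Under $\gamma$, the variable $m=m(H)$ is $N(0,v)$ and independent of $H-m\omega$. By Lemma \ref{lm:ABC}(b), whp $\|H-m\omega\|_\infty\leq(E_0+\varepsilon)\sqrt n$. Hence
\begin{equation}\label{gammaP}
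\gamma(\Pc)\geq\tfrac12\,\gamma\big(m\geq(E_0+\varepsilon)\sqrt n\big)=\exp\Big(-\big((E_0+\varepsilon)^2+o(1)\big)\frac n{2v}\Big).
\end{equation}
It follows that $\gamma(m\geq(E_0+2\varepsilon)\sqrt n)=o(\gamma(\Pc))$.

For $\eta>0$, let $\Phi(h)$ be the maximum of $\int h\,d\nu-m(h)$ over the probability measures $\nu$ on $S$ with $\|\int e_x\,d\nu-v\omega\|^2\leq\eta v$. This function is $\sqrt{\eta v}$-Lipschitz, and $\Phi(h)\leq\max_Sh-m(h)$. By Lemma \ref{lm:spread}, its median is at least $(E_0-\varepsilon)\sqrt n$ for large $n$. For $h\in\Pc$ we have $\Phi(-h)\leq m(h)$. By the symmetry of $\gamma$ and Gaussian concentration,
\[
\gamma\big(\Pc\cap\{m\leq(E_0-2\varepsilon)\sqrt n\}\big)\leq\gamma\big(\Phi\leq(E_0-2\varepsilon)\sqrt n\big)\leq\exp\Big(-\frac{\varepsilon^2n}{2\eta v}\Big).
\]
For small $\eta$, this is $o(\gamma(\Pc))$ by \eqref{gammaP}.
\end{proof}

\subsection{Strong convexity at low levels}

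We begin with a known type of statement for the unconditioned law (compare \cite{ABC,SZ}), in the form that we need.

\begin{lemma}\label{lm:convex}
There are $c,\varepsilon>0$ such that, under $\gamma$, whp $\Hess H(x)\succeq c\sqrt n\,I$ at every $x\in S$ with $H(x)\leq-(E_0-\varepsilon)\sqrt n$.
\end{lemma}

\begin{proof}
Put $\eta=(\alpha E_0-2)/3$ and $b_+=\alpha(E_0+\varepsilon)$, with $\varepsilon$ small. Consider a local minimizer $x$ with $|H(x)/\sqrt n+E_0|\leq\varepsilon$. Its Hessian is $\sqrt{d(d-1)n}\,(bI+W/\sqrt n)$ with $b\in[2+2\eta,b_+]$. Call $x$ \emph{flat} if the least eigenvalue of $bI+W/\sqrt n$ is less than $\eta$. This forces $\|W\|_{\rm op}>(2+\eta)\sqrt n$.

Let $\phi(t)=\log\max\{b_++t,\eta\}$. When $bI+W/\sqrt n$ is positive semidefinite, its determinant is at most $\exp\tr\phi(W/\sqrt n)$. The trace is an $O(1)$-Lipschitz function of the entries of $W$, with mean $nL(b_+)+o(n)$. By \eqref{KR} and the Cauchy--Schwarz inequality, the expected number of flat local minimizers is at most
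\[
\exp\Big(n\big(\Theta(E_0)+O(\varepsilon)-\eta^2/8\big)+o(n)\Big).
\]
This tends to zero when $\varepsilon$ is small.

So whp there is no flat local minimizer and $\|H\|_\infty\leq(E_0+\varepsilon)\sqrt n$. Lemma \ref{lm:ball} then applies at the lowest point of each connected component of $\{H\leq-(E_0-\varepsilon)\sqrt n\}\cap S$, with constants $\rho,c'$ that do not depend on $\varepsilon$. If $2\varepsilon\leq c'$, the component lies in the corresponding ball, and \eqref{growth} gives the assertion.
\end{proof}

\begin{proposition}\label{prop:G}
There is $c_0>0$ such that $\mu(\G)\to1$, where $\G$ is the set of $h\in\Pc$ satisfying $\|h\|_\infty\leq3E_0\sqrt n$ and
\[
\Hess h(x)\succeq c_0\sqrt n\,I\quad\text{for all }x\in S\text{ with }h(x)\leq1.
\]
\end{proposition}

\begin{proof}
For $\eta>0$, define
\[
\Phi(h)=\max\big\{m(h)-h(x)-\eta\Hess h(x)[y,y]:\ x,y\in S,\ x\cdot y=0\big\}.
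\]
This function is convex, $O(1)$-Lipschitz, and unchanged when a multiple of $\omega$ is added to $h$. Take $c,\varepsilon$ from Lemma \ref{lm:convex}. Under $\gamma$, whp the expression in braces is at most $(E_0-\eta c+o(1))\sqrt n$ if $H(x)\leq-(E_0-\varepsilon)\sqrt n$, and at most $(E_0-\varepsilon+\eta C+o(1))\sqrt n$ otherwise. Fix $\eta$ with $\eta(C+c)\leq\varepsilon$. By Gaussian concentration,
\[
\E_\gamma\big(\Phi(H)/\sqrt n-E_0+\eta c\big)_+\to0.
\]
Lemma \ref{lm:Harge} gives the same conclusion under $\mu$. Combining it with Proposition \ref{prop:mean}, we find that under $\mu$, whp
\[
H(x)+\eta\Hess H(x)[y,y]\geq\tfrac23\eta c\sqrt n
\]
for all orthogonal $x,y\in S$. So we can take $c_0=c/2$. The same comparison for the convex function $\|h-m(h)\omega\|_\infty$, together with Proposition \ref{prop:mean}, bounds $\|H\|_\infty$.
\end{proof}

\section{A Poisson limit theorem for the leading form}\label{sec:poisson}

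A \emph{well} of $h\in\Hd_d$ is a pair $\pm x$ of critical points on $S$ with positive definite Hessian. We list the wells as $\pm x_1(h),\pm x_2(h),\dots$ so that their values satisfy $\delta_1(h)\leq\delta_2(h)\leq\cdots$. We put $\delta_0=0$, and $\delta_j=\infty$ if there are fewer than $j$ wells. The argument is omitted when it is $H$. In this section $H$ has the law $\mu$. Almost surely, $\delta_1=\min_SH$ and the finite $\delta_j$ are distinct.

\subsection{Moving one well}

Let $\rho$ be given by Lemma \ref{lm:ball} for the constants in the definition of $\G$. For $H\in\G$ and each $j$ with $\delta_j\leq1$, put $B_j=B(x_j,\rho)$. By that lemma, the balls $\pm B_j$ are disjoint, and for large $n$ they cover $\{H\leq1\}\cap S$.

\begin{lemma}\label{lm:pert}
Let $H\in\G$ and $u\in\Hd_d$ with $\|u\|_\infty=O(1/\Lambda)$. For large $n$, each $B_j$ contains exactly one critical point of $H+u$. It gives a well, whose value $\delta_j'=\min_{B_j}(H+u)$ satisfies
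\[
\min_Su\leq\delta_j'-\delta_j\leq\max_Su,\qquad\delta_j'=\delta_j+u(x_j)+O(\Lambda^{-2}).
\]
Every local minimizer of $H+u$ on $S$ with value at most $1/2$ belongs to one of these wells.
\end{lemma}

\begin{proof}
By \eqref{polar} and \eqref{growth}, $H+u$ has a positive definite Hessian on $B_j$ and is larger on the boundary than at the center. This gives the first assertion. The first estimate is clear. The second follows from the quadratic growth in \eqref{growth}, since $u$ is $O(1/\Lambda)$-Lipschitz on $S$. Finally, $H+u\leq1/2$ implies $H\leq1$.
\end{proof}

For $x\in S$, the form $w_x(y)=(x\cdot y)^{d-2}|y|^2-(x\cdot y)^d$ is non-negative and vanishes at $x$.

\begin{lemma}\label{lm:move}
Fix $s,M\in\R$ and $T>0$, and put $u_x=(se_x+Mw_x)/\Lambda$. Let $F(h,x)\geq0$ be measurable, even in $x$, and zero for $h\notin\Pc$. Then, uniformly in $F$,
\[
\E\sum_jF(H,x_j)\geq(1-o(1))\,\E\Big[\one_{\G}(H)\sum_{j:\,\Lambda\delta_j\leq T}F(H+u_{x_j},x_j)\Big].
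\]
\end{lemma}

\begin{proof}
Multiply the left-hand side by $2\gamma(\Pc)$ and express it by \eqref{KR}. Since $\grad u_x(x)=0$, we may apply \eqref{CM} to $\gamma_x$ with $u=u_x$. Then we restrict the integral to those $h\in\G$ for which $\Lambda h(x)\leq T$.

For such $h$, we have $\Hess h(x)\succeq c_0\sqrt n\,I$, while $\Hess u_x(x)$ has operator norm $O(1/\Lambda)$. So $\Hess(h+u_x)(x)$ is positive definite, and
\[
\det\Hess(h+u_x)(x)=\big(1+O(\sqrt n/\Lambda)\big)\det\Hess h(x).
\]
The form $\Lambda u_x$ is a combination, with bounded coefficients, of $n+1$ products of unit linear forms. Hence $\|u_x\|=O(n/\Lambda)$ and $\langle h,u_x\rangle=O(n^{3/2}/\Lambda)$. Both tend to zero, because $\Lambda\geq cn^{5/2}$. Thus the exponential factor in \eqref{CM} is $1+o(1)$. A second use of \eqref{KR} gives the right-hand side.
\end{proof}

\begin{lemma}\label{lm:orth}
Fix $k\geq1$ and $T,\eta>0$. Whp, if $\Lambda\delta_k\leq T$, then $|x_k\cdot x_j|\leq\eta$ for all $j\neq k$ with $\Lambda\delta_j\leq T$.
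\end{lemma}

\begin{proof}
Take $u_x=Mw_x/\Lambda$ with $M>0$. Let $F(h,x)$ be the indicator of the conditions
\[
h\geq u_x\ \text{on }S,\qquad\Lambda h(x)\leq T,\qquad h(x)<\delta_{k+1}(h).
\]
Let $\mathcal N=\{i\leq k:\Lambda\delta_i\leq T\}$. If $H\in\G$ and $i\in\mathcal N$, then $F(H+u_{x_i},x_i)=1$. Indeed, $u_{x_i}$ is non-negative and vanishes at $x_i$, and Lemma \ref{lm:pert} gives $\delta_{k+1}(H+u_{x_i})\geq\min\{\delta_{k+1},1/2\}$. By Lemma \ref{lm:move} and Proposition \ref{prop:G},
\[
\E\,\#\{i\in\mathcal N:H\geq u_{x_i}\}\geq\E\,\#\mathcal N-o(1).
\]
So whp $H\geq u_{x_i}$ for all $i\in\mathcal N$. Take $i=k$ and evaluate at $x_j$. With $q=x_k\cdot x_j$, we get
\[
T\geq Mq^{d-2}(1-q^2)\geq Mq^{d-2}\sin^2\rho,
\]
since $x_j\notin\pm B_k$. It remains to choose $M$ large.
\end{proof}

\subsection{The law of the lowest wells}

We can now prove the main theorem.

\begin{theorem}[Poisson limit theorem]\label{thm:poisson}
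Let $d\geq4$ be even and fixed, and let $H$ be a Kostlan form of degree $d$ conditioned to be non-negative. Let $t_1<t_2<\cdots$ be the points of a Poisson process of rate one on $(0,\infty)$. Then, for every fixed $k$, as $n\to\infty$,
\[
(\Lambda\delta_1,\dots,\Lambda\delta_k)\to(t_1,\dots,t_k)\quad\text{in distribution},
\]
and $x_i\cdot x_j\to0$ in probability for $1\le i<j\leq k$.
\end{theorem}

\begin{proof}
Let $g_j=\Lambda(\delta_j-\delta_{j-1})$ be the rescaled gaps, with $g_j=\infty$ if $\delta_j=\infty$.

\emph{Step 1: the first gap.} Let $s\geq0$. Adding $s\omega/\Lambda$ maps $\Pc$ onto $\{h:\Lambda\min_Sh\geq s\}$ and does not change $g_2,g_3,\dots$. For a bounded measurable function $\psi$ of these gaps, \eqref{CM} gives
\[
\E\big[\one_{\{g_1\geq s\}}\psi\big]=\E\Big[\psi\exp\Big(-\frac{s\,m(H)}{v\Lambda}-\frac{s^2}{2v\Lambda^2}\Big)\Big].
\]
The exponential is at most one, and it tends to $e^{-s}$ in probability by Proposition \ref{prop:mean}. Hence
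\begin{equation}\label{first}
\E\big[\one_{\{g_1\geq s\}}\psi\big]=e^{-s}\,\E\psi+o(1).
\end{equation}

\emph{Step 2: tightness.} Suppose that $\Lambda\delta_k$ is tight, as is the case for $k=1$. Let $H\in\G$, $\Lambda\delta_k\leq T$, and $g_{k+1}>s$. Adding $se_{x_k}/\Lambda$ raises the value of the well $\pm x_k$ by exactly $s/\Lambda$. By Lemma \ref{lm:pert}, it raises the other low wells by amounts in $[0,s/\Lambda]$. So $\pm x_k$ is still the $k$-th well. Apply Lemma \ref{lm:move} with $M=0$ to the indicator of the conditions $h\in\Pc$, $x=\pm x_k(h)$, $\Lambda h(x)\geq s$. We obtain
\[
\Pb(\Lambda\delta_k\geq s)\geq\Pb(g_{k+1}>s,\ \Lambda\delta_k\leq T)-o(1).
\]
As $s$ and $T$ can be taken large, $g_{k+1}$ is tight. By induction, every $\Lambda\delta_k$ is tight. The assertion on $x_i\cdot x_j$ now follows from Lemma \ref{lm:orth}.

\emph{Step 3: comparison of two consecutive gaps.} Fix $k\geq1$, $l\geq k+2$, and $s>\varepsilon>0$. Let $\psi\geq0$ be a bounded, uniformly continuous function of $(g_{k+2},\dots,g_l)$, taken to be zero if $\delta_l=\infty$. We claim that
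\begin{equation}\label{swap}
\begin{aligned}
\E\big[\one_{\{g_k>s-\varepsilon\}}\psi\big]&\geq\E\big[\one_{\{g_{k+1}>s\}}\psi\big]-o(1),\\
\E\big[\one_{\{g_{k+1}>s-\varepsilon\}}\psi\big]&\geq\E\big[\one_{\{g_k>s\}}\psi\big]-o(1).
\end{aligned}
\end{equation}
By Steps 1 and 2 and Lemma \ref{lm:orth}, the following holds outside an event of arbitrarily small probability, once $T$ and then $n$ are large:
\[
H\in\G,\qquad\Lambda\delta_1\geq1/T,\qquad\Lambda\delta_l\leq T-s-1,\qquad
\max_{j\neq k,\ \Lambda\delta_j\leq T}|x_k\cdot x_j|=o(1).
\]
Add $\pm se_{x_k}/\Lambda$ to such a form. Then $\Lambda\delta_k$ changes by $\pm s$. By Lemma \ref{lm:pert}, every other $\Lambda\delta_j\leq T$ changes by $o(1)$, and all remaining rescaled values stay above $T-s$.

Use the plus sign when $g_{k+1}>s$, and the minus sign when $g_k>s$. In both cases $\pm x_k$ remains the $k$-th well, because the other wells move in the same direction and by no more than it does. In both cases the new form is non-negative, and $g_{k+2},\dots,g_l$ change by $o(1)$. With the plus sign the new $g_k$ exceeds $s-\varepsilon$, and with the minus sign the new $g_{k+1}$ does. Apply Lemma \ref{lm:move}, with $\pm s$ in place of $s$ and $M=0$, to
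\[
F(h,x)=\one\{h\in\Pc,\ x=\pm x_k(h),\ g_i(h)>s-\varepsilon\}\,\psi(h),
\]
for $i=k$ and $i=k+1$, respectively. This proves \eqref{swap}.

\emph{Step 4: identification of the limit.} Let $(G_1,G_2,\dots)$ be a subsequential limit in distribution of $(g_1,g_2,\dots)$. Passing to the limit in \eqref{swap} and letting $\varepsilon\to0$, we find that $\E[\one_{\{G_k>s\}}\psi]=\E[\one_{\{G_{k+1}>s\}}\psi]$ for all but countably many $s$. Consequently,
\[
(G_k,G_{k+2},G_{k+3},\dots)\quad\text{and}\quad(G_{k+1},G_{k+2},G_{k+3},\dots)
\]
have the same law. By \eqref{first}, $G_1$ is a standard exponential variable independent of all later gaps. By induction, the same is true of every $G_k$. So the $G_k$ are independent standard exponential variables, and the proof is complete.
\end{proof}

\begin{remark}
The theorem has no counterpart for $d=2$, since a quadratic form has at most one well.
\end{remark}

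\section{The solution and its stability}\label{sec:sol}

In this section $f$ is the Kostlan polynomial conditioned on solvability, as in Remark \ref{rk:reg}. Let $\xi$ be a standard normal variable, and put
\[
p=\frac d{d-1},\qquad a=\frac{d-1}{\sqrt d},\qquad M_p=\E|\xi|^p=\frac{2^{p/2}}{\sqrt\pi}\,\Gamma\Big(\frac{p+1}2\Big).
\]
The limit laws are expressed through two independent positive variables $V$ and $\chi$. The first satisfies $\Pb(V\leq t)=e^{-M_p/t}$, and the second has density $M_p^{-1}\sqrt{2/\pi}\,t^pe^{-t^2/2}$ on $(0,\infty)$.

\subsection{The optimal value and the norm of the solution}

The minimum of $f$ on the line through $\theta\in S$ is governed by the ratio
\[
Q(\theta)=\frac{|Y(\theta)|}{(\Lambda H(\theta))^{1/p}}.
\]
Although $|Y|$ reaches values of order $\sqrt n$, only the lowest wells of $H$ matter.

\begin{lemma}\label{lm:tail}
For every $\varepsilon>0$,
\[
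\lim_{T\to\infty}\ \limsup_{n\to\infty}\ \Pb\big(Q(\theta)>\varepsilon\ \text{for some }\theta\in S\text{ with }\Lambda H(\theta)\geq T\big)=0.
\]
\end{lemma}

\begin{proof}
Let $\zeta$ be a standard Gaussian vector of $\R^n$ independent of $f$, and let $s\in(0,1)$. Since $e_\zeta\geq0$, formula \eqref{CM} gives
\[
\Pb(\Lambda H\geq se_\zeta\mid\zeta)=\int\exp\Big(-\frac{s\,h(\zeta)}\Lambda-\frac{s^2|\zeta|^{2d}}{2\Lambda^2}\Big)d\mu(h).
\]
If $h\in\G$ and $|\zeta|^2\leq2n$, then $h(\zeta)\leq C\Lambda$ and $|\zeta|^{2d}=o(\Lambda^2)$. So $\Pb(\Lambda H\geq se_\zeta)\geq1-Cs-o(1)$. By Markov's inequality, $\Pb(\Lambda H\geq se_\zeta\mid H)\geq2/3$ for all $H$ outside a set of measure $3Cs+o(1)$.

Fix such an $H$, and let $A_t=\{\theta\in S:\Lambda H(\theta)\leq t\}$ be nonempty, with $t\geq1$. The median of $\max_{\theta\in A_t}\zeta\cdot\theta$ is at most $(t/s)^{1/d}$, so its mean is at most $2(t/s)^{1/d}$. The set $A_t$ is symmetric, and $Y$ is odd and independent of $H$. Hence \eqref{SF} gives $\E[\max_{A_t}|Y|\mid H]\leq C(t/s)^{1/d}$. Summing over dyadic levels, we obtain for $T\geq1$
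\[
\E\Big[\sup_{\Lambda H(\theta)\geq T}Q(\theta)\Bigm|H\Big]\leq C\sum_{i\geq0}\frac{(2^{i+1}T/s)^{1/d}}{(2^iT)^{(d-1)/d}}\leq Cs^{-1/d}\,T^{-(d-2)/d}.
\]
Let $T\to\infty$, and then $s\to0$.
\end{proof}

\begin{theorem}\label{thm:value}
Let $d\geq4$ be even and fixed, and let $K=K_n\subset\R^n$ be closed sets with
\[
\sup_{x\in\R^n}\dist(x,K)=o(n^{d/4}).
\]
Let $f$ be the Kostlan polynomial of degree $d$ conditioned on $\Sol(K,f)\neq\emptyset$, and let $x^*$ be any measurably chosen solution. Then, as $n\to\infty$,
\[
\Big(\frac{f(x^*)}{\Lambda^{d-1}},\ \frac{|x^*|}\Lambda\Big)\to\Big(-\frac{a^d}{d-1}V^{d-1},\ aV\chi^{-1/(d-1)}\Big)\quad\text{in distribution}.
\]
In particular, $\Pb(f(x^*)\geq-t\Lambda^{d-1})\to\exp(-\kappa_dt^{-1/(d-1)})$ for $t>0$, where $\kappa_d=(d-1)d^{-p/2}M_p$.
\end{theorem}

\begin{proof}
One has $K_\infty=\R^n$, so Remark \ref{rk:reg} applies.

\emph{Step 1: the best well.} Given $H$, the vector $(Y(x_j))_{j\leq k}$ is Gaussian with covariances $(x_i\cdot x_j)^{d-1}$. By Theorem \ref{thm:poisson}, the pairs $(\Lambda\delta_j,|Y(x_j)|)$, $j\leq k$, converge jointly to $(t_j,|\xi_j|)$, where the $\xi_j$ are standard normal and independent of each other and of the $t_j$.

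By the mapping theorem for Poisson processes, the points $(t_j/|\xi_j|^p,|\xi_j|)$ form a Poisson process whose intensity is $M_p$ times the product of Lebesgue measure and the law of $\chi$. Its point with the least first coordinate is unique and has the law of $(1/V,\chi)$.

Let $J$ be the index maximizing $Q(x_j)$, and put $t_*=\Lambda\delta_J$ and $y_*=|Y(x_J)|$. By Lemma \ref{lm:tail} and Theorem \ref{thm:poisson}, $\max_{j>k}Q(x_j)$ tends to zero in probability when $n\to\infty$ and then $k\to\infty$. Therefore
\begin{equation}\label{best}
(t_*,y_*)\to(\chi^p/V,\chi)\quad\text{in distribution},
\end{equation}
and the difference $Q(x_J)-\max_{j\neq J}Q(x_j)$ converges in distribution to a positive variable.

After discarding an event of arbitrarily small probability, we may assume the following. This difference and the numbers $\Lambda\delta_1,t_*,y_*$ lie between two positive constants. Moreover, $H\in\G$, $\|f_j\|_\infty\leq C\sqrt n$ for all $j$, and $Q\leq Q(x_J)/2$ on $\{\Lambda H\geq T\}$ for a constant $T$. The rest of the argument is deterministic.

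If $\Lambda H(\theta)\leq T$, then $\theta\in\pm B_j$ for some $j$. By \eqref{growth}, the distance from $\theta$ to $\pm x_j$ is $O((\Lambda\sqrt n)^{-1/2})$. Since $Y$ is $O(\sqrt n)$-Lipschitz on $S$, we get $|Y(\theta)|=|Y(x_j)|+o(1)$, and hence $Q(\theta)\leq Q(x_j)+o(1)$. Thus $\max_SQ=Q(x_J)+o(1)$. In addition, $Q(\theta)\geq Q(x_J)-o(1)$ forces
\begin{equation}\label{theta}
\theta\in\pm B_J,\qquad|Y(\theta)|=y_*+o(1),\qquad\Lambda H(\theta)=t_*+o(1).
\end{equation}

\emph{Step 2: minimization over $\R^n$.} Write $x=\Lambda r\theta$ with $r\geq0$ and $\theta\in S$, and put $z=(\Lambda H(\theta))^{1/d}r$. Then $r\leq Cz$, and
\[
\frac{f(x)}{\Lambda^{d-1}}=z^d+\operatorname{sgn}(Y(\theta))\sqrt d\,Q(\theta)z^{d-1}+O\Big(\frac{\sqrt n}\Lambda(1+z^{d-2})\Big).
\]
So $z$ is bounded on $\{f\leq0\}$, and the error term is $o(1)$ for bounded $z$. The sign of $Y(\theta)$ is reversed by $\theta\mapsto-\theta$, which preserves $Q$. The function $z^d-\sqrt d\,Qz^{d-1}$ has the unique minimizer $z=aQ$ on $[0,\infty)$, with value $-(aQ)^d/(d-1)$. It follows that
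\begin{equation}\label{min}
\frac{\min_{\R^n}f}{\Lambda^{d-1}}=-\frac{a^d}{d-1}\,\frac{y_*^d}{t_*^{d-1}}+o(1).
\end{equation}
It also follows that every $x$ with $f(x)\leq\min_{\R^n}f+o(\Lambda^{d-1})$ satisfies \eqref{theta} and
\begin{equation}\label{radius}
Y(\theta)<0,\qquad r=ay_*/t_*+o(1).
\end{equation}

\emph{Step 3: minimization over $K$.} On $\{|x|=O(\Lambda)\}$, the operator norm of $\nabla^2f$ is $O(\sqrt n\,\Lambda^{d-2})$. The set $K$ has a point at distance $o(n^{d/4})$ from an unconstrained minimizer. At that point, $f$ exceeds $\min_{\R^n}f$ by $o(n^{(d+1)/2}\Lambda^{d-2})=o(\Lambda^{d-1})$. Hence $f(x^*)/\Lambda^{d-1}$ is given by \eqref{min}, and $x^*$ satisfies \eqref{theta} and \eqref{radius}. The theorem now follows from \eqref{best}.
\end{proof}

\begin{remark}
By Step 1, $\Pb(J=j)$ has a positive limit for every $j$. So, with probability bounded away from zero, the solution is almost orthogonal to the direction in which $f_d$ is least.
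\end{remark}

\subsection{Stability of the solution map}

For $K=\R^n$, let $\ell(f)$ be the infimum of the numbers $\ell$ such that
\[
\Sol(\R^n,g)\subset\Sol(\R^n,f)+\ell\,\|g-f\|\,\mathbb B
\]
for all $g\in\R_d[x]$ close to $f$, where $\mathbb B$ is the closed unit ball. This is the best constant in the local upper-H\"older inclusion of \cite{Hieu}, with exponent one and the Bombieri norm.

\begin{theorem}\label{thm:stab}
Let $d\geq4$ be even and fixed, and let $f$ be the Kostlan polynomial of degree $d$ conditioned on $\Sol(\R^n,f)\neq\emptyset$. Then the following statements hold as $n\to\infty$:
\begin{description}
\item[\rm(a)] $\Lambda\dist(f,\U_d)$ converges in distribution to a standard exponential variable.
\item[\rm(b)] Whp the solution map is single-valued and analytic near $f$. Jointly with the convergence in Theorem \ref{thm:value} for $K=\R^n$, one has
\[
\ell(f)/\Lambda^2\to aV^2\chi^{-(d+1)/(d-1)}\quad\text{in distribution}.
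\]
\end{description}
\end{theorem}

\begin{proof}
(a) This follows from \eqref{dist} and Theorem \ref{thm:poisson}.

(b) The function $b\mapsto\min_x(f(x)+b\cdot x)$ is finite and concave on $\R^n$, and every minimizer is a supergradient. It is differentiable almost everywhere. Since $f_1$ has a density and is independent of the other components, the solution $x^*$ is almost surely unique.

We work under the assumptions made in Step 1 of the previous proof. Write $x^*=R\theta$ with $\theta\in S$ and $R=\Lambda r$, and put
\[
B=R^{2-d}\nabla^2f(x^*)=\sum_jR^{j-d}\nabla^2f_j(\theta).
\]
We estimate the blocks of $B$ with respect to $\R\theta\oplus\theta^\perp$. By Euler's identity, \eqref{theta}, and \eqref{radius},
\[
\theta\cdot B\theta=d(d-1)H(\theta)+\frac{(d-1)(d-2)\sqrt d\,Y(\theta)}R+O\Big(\frac{\sqrt n}{\Lambda^2}\Big)=\frac{d\,t_*+o(1)}\Lambda.
\]
Next, $\nabla^2f_j(\theta)\theta=(j-1)\nabla f_j(\theta)$ and $\sum_jR^{j-d}\nabla f_j(\theta)=0$. So $B\theta=\sum_{j<d}(j-d)R^{j-d}\nabla f_j(\theta)$, and the off-diagonal block $w$ has norm $O(\sqrt n/\Lambda)$. Finally, since $\theta\in\pm B_J$ and $H\geq0$, \eqref{growth} shows that the block $B'$ on $\theta^\perp$ satisfies $B'\succeq c\sqrt n\,I$.

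Therefore $w\cdot B'^{-1}w=O(\sqrt n/\Lambda^2)=o(1/\Lambda)$ and $|B'^{-1}w|=O(1/\Lambda)$. By the Schur complement formula, $B$ is positive definite and, in operator norm,
\[
B^{-1}=\frac\Lambda{d\,t_*}\big(\theta\theta^T+o(1)\big).
\]

Polynomials near $f\in\Oo_d$ are coercive, and the solution map is upper semicontinuous at $f$ \cite[Proposition 4.1]{Hieu}. By the implicit function theorem, it is single-valued and analytic near $f$. So $\ell(f)$ is the norm of its derivative $g\mapsto-\nabla^2f(x^*)^{-1}\nabla g(x^*)$. By \eqref{polar}, we have $|\nabla g_d(\theta)|\leq C\|g\|$ and $\nabla g(x^*)=R^{d-1}(\nabla g_d(\theta)+O(\|g\|/R))$. As $\theta\cdot\nabla g_d(\theta)=d\,g_d(\theta)$, the derivative sends $g$ to
\[
-\frac{R\Lambda}{t_*}\big(g_d(\theta)\,\theta+o(\|g\|)\big).
\]
The functional $g\mapsto g_d(\theta)$ has norm one. Hence $\ell(f)/\Lambda^2=ay_*/t_*^2+o(1)$, and \eqref{best} completes the proof.
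\end{proof}

\begin{example}
For quartic problems, one has $E_0\approx1.794$, $\Lambda\approx0.598\,n^{5/2}$, and $\kappa_4\approx0.989$. A typical solvable quartic is at distance of order $n^{-5/2}$ from the non-regular ones. Its solution has norm of order $n^{5/2}$ and Lipschitz modulus of order $n^5$. Its optimal value $f^*$ is of order $-n^{15/2}$, and $\Pb(f^*\geq-t\Lambda^3)\to\exp(-\kappa_4t^{-1/3})$ for $t>0$.
\end{example}

\section*{Perspectives}

Our results do not cover constraint sets with $K_\infty\neq\R^n$, such as the orthant. For such sets the mean of the conditioned leading form need not be a multiple of $\omega$, so the proof of Proposition \ref{prop:G} does not apply. It would be interesting to know for which cones the Poisson limit persists. Non-Gaussian coefficients, and degrees growing with $n$, are also left open.

\begin{thebibliography}{99}

\bibitem{AZ} Ahmadi, A.A., Zhang, J.: On the complexity of testing attainment of the optimal value in nonlinear optimization. arXiv:1803.07683

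\bibitem{ABC} Auffinger, A., Ben Arous, G., \v{C}ern\'y, J.: Random matrices and complexity of spin glasses. Comm. Pure Appl. Math. 66, 165--201 (2013)

\bibitem{AW} Aza\"{\i}s, J.-M., Wschebor, M.: Level Sets and Extrema of Random Processes and Fields. Wiley (2009)

\bibitem{Ble} Blekherman, G.: There are significantly more nonnegative polynomials than sums of squares. Israel J. Math. 153, 355--380 (2006)

\bibitem{BDZ} Bolthausen, E., Deuschel, J.-D., Zeitouni, O.: Entropic repulsion of the lattice free field. Comm. Math. Phys. 170, 417--443 (1995)

\bibitem{BLM} Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)

\bibitem{BC} B\"urgisser, P., Cucker, F.: Condition: The Geometry of Numerical Algorithms. Springer (2013)

\bibitem{CS} Chakrabarty, A., Samorodnitsky, G.: Asymptotic behaviour of high Gaussian minima. Stochastic Process. Appl. 128 (2018)

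\bibitem{DS} Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol.~I, pp. 317--366. North-Holland (2001)

\bibitem{Ed} Edelman, A.: Eigenvalues and condition numbers of random matrices. SIAM J. Matrix Anal. Appl. 9, 543--560 (1988)

\bibitem{Ha} Harg\'e, G.: A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. Probab. Theory Related Fields 130, 415--440 (2004)

\bibitem{HN} Hashorva, E., Novikov, S.: High minima of Gaussian processes: overshoots and minimizer locations. arXiv:2607.20714

\bibitem{Hieu} Hieu, V.T.: On the solution existence and stability of polynomial optimization problems. arXiv:1808.06100

\bibitem{HS} Huang, B., Sellke, M.: A constructive proof of the spherical Parisi formula. arXiv:2311.15495

\bibitem{HNY} Huang, L., Nie, J., Yuan, Y.-X.: Homogenization for polynomial optimization with unbounded sets. arXiv:2112.15289

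\bibitem{LP} Lee, G.M., Pham, T.S.: Generic properties for semialgebraic programs. SIAM J. Optim. 27, 2061--2084 (2017)

\bibitem{Pham} Pham, T.S.: Tangencies and polynomial optimization. arXiv:1902.06041

\bibitem{RA} Ruzmaikina, A., Aizenman, M.: Characterization of invariant measures at the leading edge for competing particle systems. Ann. Probab. 33, 82--113 (2005)

\bibitem{Sub} Subag, E.: The complexity of spherical $p$-spin models---a second moment approach. Ann. Probab. 45, 3385--3450 (2017). arXiv:1504.02251

\bibitem{Sub2} Subag, E.: Free energy landscapes in spherical spin glasses. Duke Math. J. 173 (2024)

\bibitem{SZ} Subag, E., Zeitouni, O.: The extremal process of critical points of the pure $p$-spin spherical spin glass model. Probab. Theory Related Fields 168, 773--820 (2017)

\end{thebibliography}
\end{document}
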